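# The price of conservative parsimony: Sharp bounds on the bias of ConvexML chronograms under missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

ConvexML dates the divisions in a CRISPR/Cas9 lineage tree by reconstructing ancestral states with conservative maximum parsimony and then solving a convex program. We determine the worst-case bias of the unregularized estimator with infinitely many sites, given the true topology, a fixed cut rate, and missingness independent of the edits. Let $n$ be the number of cells and $\rho$ the probability that two cuts produce the same indel. Consider divisions that have observed cells on both sides at a fraction at least $1/n$ of the sites. For $n\ge\max\{3,1/\rho\}$, their worst-case dating error is $\Theta(\min\{1,\sqrt{\rho\log n}\})$. When indels are equally likely, no site-by-site rule for reconstructing the states at observed branchings improves this order. On an explicit family of trees, heritable silencing at a small fixed probability per division makes ConvexML move almost all divisions from the first half of the experiment to its end as $n\to\infty$, for every $\rho>0$. In contrast, if every cell is missing with probability at most a constant below $1/5$, the bias is $O(\rho)$ on all trees.

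## 1 Introduction

A single-cell chronogram records when the ancestors of a set of cells divided. Estimating it from CRISPR/Cas9 lineage tracing data is difficult because ancestral states are unobserved and many entries of the character matrix are missing. GAPML [2], TiDeTree [3] and LAML [4] sum over the ancestral states. ConvexML, introduced by Prillo, Ravoor, Yosef and Song [1], instead fills in the states on which all most parsimonious reconstructions agree. This *conservative maximum parsimony* (CMP) step makes the likelihood concave in the branch lengths. It requires neither the indel distribution nor a parametric model of missingness.

CMP errs only through homoplasy, when two cuts produce the same indel. Its accuracy is assessed in [1] by simulation. On a tree with 400 leaves and 60% missing data, the bias appeared to decay geometrically in the number of indel states. One might therefore hope for a guarantee that depends only on the indel distribution, or for a better reconstruction rule that has one.

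Earlier theory does not settle this. Parsimony can be inconsistent [5], as can joint maximization over trees and ancestral states. The closest results we know are those of Mossel, Roch and Steel [6] and Shaw, Dinh and Matsen [7], which concern a two-state model with complete data. Simulations show that missing data can distort phylogenetic estimates [8]. The lineage tracing guarantees in [9, 10] concern recovery of the topology by other algorithms. We know of no previous upper or lower bound on the bias of ConvexML.

In this work, we find the worst-case order of that bias, for the unregularized estimator on the true topology at a fixed cut rate. Although CMP mislabels a node with probability at most $\rho$, ignorable missing data can amplify the resulting bias to order $\sqrt{\rho\log n}$. At nodes that are observed as branchings with probability at least $1/n$, it cannot amplify it further. With $m$ equally likely indels, a uniformly vanishing bias at these nodes is thus possible exactly when $m/\log n\to\infty$. The lower bound holds for every site-by-site rule that labels the observed branchings, so CMP is optimal in that class up to a constant factor.

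## 2 Methods

### 2.1 The Statistical Model

**Editing process:** We use the model of [1]. Let $\mathcal T$ be a tree with root $r$ and $n$ leaves, in which every internal node other than $r$ has at least two children. Node times $t_v$ are nondecreasing away from the root, with $t_r=0$, $t_v=1$ at leaves, and $t_v<1$ elsewhere. A site starts in the uncut state $0$ and is cut at rate $c>0$. It then permanently takes state $s\ge1$ with probability $q_s$. We write
$$\rho=\sum_s q_s^2,\qquad h_v=c(1-t_v),$$
and call $h_v$ the *height* of $v$. Throughout, $C$ and $\kappa$ denote positive constants that depend only on $c$ and may change from line to line.

**Missing data:** A site is observed on a random set $M$ of leaves, its *mask*, which is independent of the edits. As in [1], the law of $M$ is otherwise arbitrary. Sites, together with their masks, are independent and identically distributed. We assume $N=\mathbb E|M|>0$.

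**Definition 1** (Visible nodes and links)**.** A non-root internal node is *visible* if the subtrees of at least two of its children meet $M$. The root is visible if $M\neq\emptyset$. Let $\mu_v$ be the probability that $v$ is visible. The tree $\mathcal T_M$ consists of $M$ and the visible nodes, with each non-root node joined to its nearest visible proper ancestor. Its edges $(p,v)$, with $p$ above $v$, are called *links*.

For visible $p$, let $w_p$ be its number of children in $\mathcal T_M$, minus one if $p\ne r$. Then $w_p\ge1$, the node $p$ has at most $2w_p$ children, and $\sum_p w_p=|M|$. For any function $g$ that vanishes on the leaves,
$$\sum_{\text{links }(p,v)}(g_p-g_v)=\sum_{p\text{ visible}}w_p\,g_p. \tag{1}$$

### 2.2 Branch Length Estimation with Infinitely Many Sites

The factorization of the likelihood in [1, Theorem 5] rests on every visible node having a reconstructed state. We allow any site-by-site way of choosing these states.

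**Definition 2** (Reconstruction rule)**.** A *reconstruction rule* receives $\mathcal T$, $c$, $q$ and one column of the character matrix. It assigns a state to each visible node, possibly at random. The root receives $0$, and a node may receive $s>0$ only if all its children in $\mathcal T_M$ have state $s$.

By [1, Theorem 4], CMP gives a non-root visible node the state $s>0$ if all observed leaves below it have state $s$, and gives it $0$ otherwise. Nodes in the interior of a link copy the endpoint states if these agree, and are otherwise marginalized. ConvexML therefore maximizes the likelihood of the labeled trees $\mathcal T_M$.

**The limiting objective:** Given a rule and a mask, let $z_v=z_v^M$ be the probability that the node $v$ of $\mathcal T_M$ has label $0$. Then $z_r=1$, $z_v=e^{-c}$ at leaves, and $z_p\ge z_v$ on links. Up to a constant, the expected log-likelihood at candidate heights $x$ is
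$$\mathcal L(x)=\mathbb E\sum_{\text{links }(p,v)}\Big[-z_v(x_p-x_v)+(z_p-z_v)\log\big(1-e^{-(x_p-x_v)}\big)\Big], \tag{2}$$
where the expectation is over $M$ and $0\log0=0$. The constraints are $x_p\ge x_v$ on the edges of $\mathcal T$ and $x=0$ on the leaves.

A maximizer $\hat h$ exists, because $\mathcal L$ is upper semicontinuous and $\mathcal L(x)\le-e^{-c}\mu_rx_r$. Fix one. The fitted cut rate is $\hat h_r>0$, and the fitted times are
$$\hat t_v=1-\hat h_v/\hat h_r .$$
We call $\hat t_v-t_v$ the *bias* at $v$. Unless stated otherwise, the rule is CMP.

**Proposition 1.**

(a) For CMP, every link that can occur has positive fitted length. If $\mu_v>0$, then $\hat h_v$ is unique, and $\hat t_v$ is the almost sure limit of the unregularized ConvexML estimate [1, Eq. (8)] as the number of sites grows.

(b) For CMP, $(1-\rho)e^{-ct_v}\le z_v\le e^{-ct_v}$.

(c) For any rule and any deterministic mask, $\hat t_v=-c^{-1}\log z_v$ at visible nodes.

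*Proof.* (a) With positive probability, the observed leaves below $v$ acquire the same indel on their pendant edges and no other cut occurs. Hence $z_p>z_v$ on every link $(p,v)$. Each term of Eq. (2) is thus strictly concave in the link length and tends to $-\infty$ at $0$ and at $\infty$. This gives positivity and uniqueness. The empirical objective has the same form, and its normalized coefficients converge almost surely. Its maximizers therefore eventually lie in a compact set of positive link lengths, on which the convergence is uniform, so they converge.

(b) A node that is truly cut receives a nonzero label. A node that is truly uncut receives one only if two fixed observed leaves, below different children, independently acquire the same indel. This has probability at most $\rho$.

(c) Each term of Eq. (2) is uniquely maximized at length $\log(z_p/z_v)$. The heights $c+\log z_v$ attain all these lengths at once. ∎

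The argument for (a) also shows that these limits are continuous in the true times. For CMP, the simultaneous divisions in our examples can therefore be separated by a small perturbation.

### 2.3 Optimality Conditions

All our proofs use one change of variables. Put
$$y_v=1-e^{-\hat h_v},\qquad R_v=e^{h_v-\hat h_v},\qquad S_v=z_v\,e^{c-\hat h_v}.$$
The ratio $R_v$ measures the error at $v$, and $S_v$ is a version of it that depends on the mask. Both equal $1$ at leaves. For CMP, Proposition 1(b) gives
$$0\le R_v-S_v\le\eta,\qquad\text{where }\eta=e^c\rho. \tag{3}$$

For a link $f=(p,v)$ of fitted length $l_f=\hat h_p-\hat h_v>0$, the derivative of its term in Eq. (2) is
$$J_f=-z_v+\frac{z_p-z_v}{e^{l_f}-1}=e^{-c}\,\frac{S_p-S_v}{y_p-y_v}. \tag{4}$$
In particular, $J_f\ge-1$.

Call a function $d$ on the nodes *feasible* if it vanishes on the leaves and $d_p\ge d_v$ on every edge of $\mathcal T$ of fitted length zero. When all links have positive fitted length, optimality gives
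$$\mathbb E\sum_{f=(p,v)}J_f\,(d_p-d_v)\le0\qquad\text{for every feasible }d, \tag{5}$$
with equality if $-d$ is also feasible. The indicator of a set of internal nodes closed under taking ancestors is always feasible.

## 3 Results

### 3.1 A Guarantee for Every Tree and Every Mask

**Theorem 1** (Upper bound)**.** For every chronogram, indel distribution and mask law, and every internal node with $\mu_v>0$,
$$|\hat t_v-t_v|\le 26\,e^c\max\{1,1/c\}\,\sqrt{\rho\log(2N/\mu_v)} .$$

*Proof.* See Appendix A. We test Eq. (5) against an exponential of the error, tilted by the fitted height. Testing with a nonlinear function of the solution is a standard device for elliptic equations [11]. ∎

### 3.2 Matching Lower Bounds

**The source of amplification:** If a node of $\mathcal T_M$ has just two observed leaves below it, homoplasy sometimes places a spurious cut on the link above it. With a deterministic mask, this shifts the node by $O(\rho)$. With a random mask, every node along a path can play this role at some sites. Each edge of the path then resists being short, and the displacements add up.

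For a rule $\Phi$ and fixed $c,q$, let $B_\Phi(n)$ be the supremum of $|\hat t_v-t_v|$ over chronograms with $n$ leaves, mask laws, and internal nodes with $\mu_v\ge1/n$.

**Theorem 2** (Sharp order and optimality of CMP)**.** Let $n\ge\max\{3,1/\rho\}$. For every indel distribution,
$$\kappa\min\{1,\sqrt{\rho\log n}\}\le B_{\mathrm{CMP}}(n)\le C\min\{1,\sqrt{\rho\log n}\}.$$
If $q$ is uniform on $m=1/\rho$ states, the lower bound holds for every reconstruction rule.

*Proof.* The upper bound is Theorem 1 with $N\le n$. See Appendix B for the lower bound. ∎

**Average error:** The benchmark in [1] uses the mean absolute error of the internal node times. The next example shows that Theorem 1 is also sharp for this metric.

**Theorem 3** (Half of the nodes can attain the bound)**.** Let $K=2^L$ for an integer $L\ge1$, and suppose $K^2\ge1/\rho$ and $\rho L\le\kappa$. There are a binary chronogram with $n=4K^2+4K-2$ leaves and a mask law such that every internal node has $\mu_v\ge1/n$, and at least half of them satisfy
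$$\hat t_v-t_v\ge\kappa\sqrt{\rho\log n}.$$

*Proof.* See Appendix C. ∎

### 3.3 Heritable Silencing

The masks behind Theorems 2 and 3 are adversarial. We next use a mechanism that [1] gives as an example of ignorable missingness. Each non-root node silences the site independently with probability $\phi$. A leaf is observed when neither it nor any of its ancestors has done so.

**Theorem 4** (Failure under heritable silencing)**.** For each $L\ge1$ there is a binary topology with $n=6\cdot2^L-4$ leaves with the following property. Take any $0<\phi\le1/10$, any indel distribution, and any true internal node times in $[0,1/2]$. Then every internal node has $\mu_v\ge0.8\,n^{-5\phi}$, and
$$\hat h_r\ge\kappa\,\phi\rho\log n,\qquad \frac1{n-1}\sum_{v\text{ internal}}\hat t_v\ \ge\ 1-\frac{C}{\phi\rho\log n}.$$

*Proof.* See Appendix D. ∎

Fix $\phi$. On these trees, the bias vanishes uniformly if $\rho\log n\to0$, by Theorem 1. If $\rho\log n\to\infty$, the fitted cut rate diverges and almost all fitted times approach $1$, although every true division occurred by time $1/2$.

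### 3.4 Light Missingness

Amplification requires a substantial amount of missing data. Let $\mu$ be the minimum of $\mu_v$ over internal nodes, and let $\alpha$ be the largest probability that a given leaf is missing.

**Theorem 5** (No amplification)**.** If $\gamma=2\mu-1-\alpha>0$, then $|\hat t_v-t_v|\le C\rho/\gamma$ at every node.

*Proof.* See Appendix E. ∎

Since $\mu\ge1-2\alpha$, we always have $\gamma\ge1-5\alpha$. Under independent silencing and dropout, $\mu\ge(1-\alpha)^2$. In that case $\alpha=0.2$, the default level of missingness in [1], gives $\gamma\ge0.08$.

The order $\rho$ cannot be improved. With no missing data, Proposition 1(c) shows that a non-root node whose children are two leaves has bias
$$-c^{-1}\log\big(1-\rho(1-e^{-h_v})^2\big)\ \ge\ c^{-1}\rho\,(1-e^{-h_v})^2 .$$
With $m$ indel states we have $\rho\ge1/m$, so this bias does not decay geometrically in $m$.

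## 4 Discussion

Our results support the choice of CMP and also mark its limits. At a fixed cut rate, its bias is $O(\rho)$ under light missingness, regardless of the size of the tree. Under general ignorable missingness, no fixed indel alphabet gives small bias on all trees. For uniform indels, changing the reconstruction rule does not help.

The bias does not reflect a lack of information. An observed leaf is uncut with probability $e^{-c}$, and two observed leaves whose most recent common ancestor is $v$ are both uncut with probability $e^{-c(2-t_v)}$. Matching these frequencies, in the spirit of [10], consistently dates every node with $\mu_v>0$. To improve the worst-case order for uniform indels, a method must go beyond Definition 2. It could use such moments or sum over ancestral states. Our lower bound also does not cover methods that pool sites during reconstruction or impute further states at invisible nodes.

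These are worst-case statements with unoptimized constants. Our large examples have most entries missing, and Theorem 4 is informative only for trees far larger than those simulated in [1]. We have not analyzed the regularizers of [1], site rate variation, or errors in the topology. It remains open whether the bias is $O(\rho)$ whenever $\mu$ is bounded away from zero.

## Appendix

### A Proof of the Upper Bound

Write $\Gamma=e^c$, so that $\eta=\Gamma\rho$.

**Proposition 2** (Exponential moment)**.** Let $\beta\in(0,1]$, $\sigma\in\{-1,1\}$ and $\lambda=\beta/(10\Gamma\eta)$. Put $u_v=\sigma(R_v-1)-\beta y_v$. Then
$$\sum_{v\text{ internal}}\mu_v\,e^{\lambda u_v}\le2N .$$

*Proof.* Let $G_v=e^{\lambda u_v}$, which equals $1$ at leaves. On an edge $(p,v)$ of fitted length zero we have $y_p=y_v$ and $R_p\ge R_v$. Hence $d=\sigma(G-1)$ is feasible for either sign.

For a link $f=(p,v)$, define
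$$D=y_p-y_v,\qquad a=\frac{R_p-R_v}{D},\qquad b=\frac{S_p-S_v}{D}=\Gamma J_f .$$
We have $b\ge-\Gamma$. Since $h_p\ge h_v$, we also have $a\ge-e^{h_v}\ge-\Gamma$. By Eq. (3), $D|a-b|\le\eta$.

Put $a'=\sigma a-\beta$ and $b'=\sigma b-\beta$, so that $u_p-u_v=Da'$. Eqs. (5) and (1) give
$$\beta\,\mathbb E\sum_p w_p(G_p-1)\le\mathbb E\sum_{(p,v)}-b'\,(G_p-G_v). \tag{6}$$

A term on the right is positive only if $a'b'<0$, that is, only if $\sigma\beta$ lies strictly between $a$ and $b$. In that case both $|a'|$ and $|b'|$ are at most $\eta/D$, so $|u_p-u_v|\le\eta$. Moreover, the smaller of $a,b$ lies in $[-\Gamma,\sigma\beta)$, so one of $|a'|,|b'|$ is at most $2\Gamma$. By the mean value theorem, and since $\lambda\eta\le1/10$, the term is at most
$$\lambda D|a'||b'|\,e^{\lambda\eta}G_p\le2\Gamma\eta\lambda\,e^{1/10}G_p\le\frac\beta4G_p .$$

Each $p$ has at most $2w_p$ children, so the right side of Eq. (6) is at most $\frac\beta2\mathbb E\sum_pw_pG_p$. Since $\mathbb E\sum_pw_p=N$, we obtain $\mathbb E\sum_pw_pG_p\le2N$. The claim follows from $w_p\ge1$. ∎

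*Proof of Theorem 1.* Let $\delta=\Gamma\sqrt{40\rho\log(2N/\mu_v)}$. If $\delta>1/2$, then $|\hat t_v-t_v|\le1<2\delta$.

Otherwise, apply Proposition 2 with $\beta=\delta/2$. For both signs it gives $u_v\le\lambda^{-1}\log(2N/\mu_v)=\beta$. Thus $|R_v-1|\le\delta\le1/2$, and taking logarithms yields
$$|\hat h_v-h_v|\le2\delta. \tag{7}$$
The same bound holds at the root, since $\mu_r\ge\mu_v$. Finally,
$$|\hat t_v-t_v|=\left|\frac{\hat h_v-h_v}{c}+\frac{\hat h_v}{\hat h_r}\cdot\frac{c-\hat h_r}{c}\right|\le\frac{4\delta}{c}.$$
Both cases give the theorem, as $4\sqrt{40}<26$. ∎

### B Proof of the Lower Bound for Reconstruction Rules

*Proof of Theorem 2.* Let $B=B_\Phi(n)$. We may assume $B\le1/12$.

Take the path $r,v_1,\dots,v_{n-1}$, attach leaf $i$ to $v_i$, and attach leaf $n$ to $v_{n-1}$. For $1\le i\le n-2$, let $M_i=\{i,i+1,i+2\}$. Under this mask the visible nodes are $r$, $v_i$ and $v_{i+1}$. There is one *inner* link $(v_i,v_{i+1})$, and there are four *outer* links incident to the root or a leaf.

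Apply Proposition 1(c) to the deterministic mask $M_i$. For every choice of true times and every visible $v$, the definition of $B$ gives
$$|\log z_v^{M_i}+ct_v|\le cB. \tag{8}$$

**Spurious cuts are unavoidable.** Let $P_*$ be the model in which all the $v_j$ have time $1/2$. We claim that, under $P_*$ and $M_i$,
$$z_{v_i}-z_{v_{i+1}}\ge\kappa\rho. \tag{9}$$
The left side is the probability that the rule places a cut on the inner link. CMP does so on the columns $(0,s,s)$ with $s>0$. These have total probability $e^{-c}(1-e^{-c/2})^2\rho$, which proves the claim for CMP.

For a general rule and uniform $q$, let $P_i$ be the model in which $v_1,\dots,v_i$ have time $1/3$ and the remaining $v_j$ have time $2/3$. By Eq. (8), the rule places a cut on the inner link with $P_i$-probability at least $e^{-5c/12}-e^{-7c/12}$. It can do so only on columns $(s',s,s)$ with $s>0$. Each such column satisfies the following bounds.

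| Column | $P_i$ is at most | $P_*$ is at least |
|---|---|---|
| $s'=0$ | $\rho$ | $e^{-c}(1-e^{-c/2})^2\rho^2$ |
| $0<s'\ne s$ | $\rho^2$ | $e^{-c/2}(1-e^{-c/2})^3\rho^3$ |
| $s'=s$ | $\rho$ | $(1-e^{-c/2})\rho$ |

Thus $P_*\ge\kappa\rho P_i$ on these columns. The rule does not know the true times, so Eq. (9) follows.

**The outer links are nearly balanced.** From now on, use $P_*$ and choose $M$ uniformly among the $M_i$. Every $v_j$ has $\mu_{v_j}\ge1/n$, so $|\hat t_{v_j}-1/2|\le B$. Together with Eq. (9), this shows that every edge has positive fitted length. Hence Eq. (5) is an equality for every $d$ that vanishes on the leaves.

Taking $d=y$ and using Eqs. (4) and (1) gives $\mathbb E\sum_pw_p(S_p-1)=0$. So $S_p\ge1$ for some mask and visible node, and $S_p\le1$ for some mask and visible node. By Eq. (8), every visible node satisfies
$$\log S_p=c(1-t_p+\theta)-\hat h_r(1-t_p+\theta')$$
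for some $|\theta|,|\theta'|\le B$, where $1-t_p\ge1/2$. It follows that
$$\frac{1-2B}{1+2B}\le\frac{\hat h_r}{c}\le\frac{1+2B}{1-2B}.$$
Consequently $|\hat h_r-c|\le5cB$, and $|S_p-1|\le CB$ for all masks and visible nodes. On outer links $y_p-y_v\ge\kappa$, so $|J_f|\le CB$ by Eq. (4).

**The inner links are stretched.** Let $l_j$ be the fitted length of $(v_j,v_{j+1})$, and let $d$ be the indicator of $\{v_1,\dots,v_j\}$. Only the inner link of $M_j$ and the outer links of $M_1,\dots,M_j$ contribute to Eq. (5). Therefore
$$-1+\frac{\kappa\rho}{e^{l_j}-1}\le CjB .$$
Since $l_j\le\hat h_r\le2c$, this gives $l_j\ge\kappa\rho/(1+jB)$. On the other hand, $\sum_jl_j\le2B\hat h_r\le4cB$. Thus $B>0$, and summing over $1\le j\le n-2$ yields
$$B\ge\kappa\rho\,\frac{\log(1+nB)}{B}.$$

If $B\ge n^{-1/2}$, then $B^2\ge\kappa\rho\log n$. If $B<n^{-1/2}$, we use that $\log(1+nx)/x$ decreases in $x$ to obtain $B\ge\kappa\rho\sqrt n\log n$. This is at least $\kappa\sqrt{\rho\log n}$, because $n\ge\max\{3,1/\rho\}$. ∎

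### C Proof of the Lower Bound for the Average Error

*Proof of Theorem 3.* We will choose $\tau\in(0,1/2]$ at the end, depending only on $c$. Until then, constants do not depend on $\tau$. Put $\varepsilon=\sqrt{\rho L}$, which by hypothesis we may take to be sufficiently small.

**The chronogram.** Start with a complete binary tree of depth $L$. Call its nodes *forks* and its edges *segments*. A segment of level $j$ joins forks of levels $j-1$ and $j$. Subdivide each segment by nodes $v_1,\dots,v_{K+1}$, listed from the top, each carrying a pendant leaf. Make each level-$L$ fork the root of a copy of a fixed binary tree with $2K+4$ leaves.

There are $4K^2+4K-2$ leaves in total. The bottom trees contain $K(2K+3)$ internal nodes, which is more than half of all internal nodes. Give these nodes time $\tau$. Give time $j\tau/L$ to the level-$j$ forks and to the nodes subdividing level-$j$ segments.

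**The mask.** Declare the root *active*. Independently for each segment directly below an active fork, do one of the following.

- With probability $3/4$, make its lower fork active and observe none of the segment's pendant leaves.
- With probability $1/4$, choose $i\in\{1,\dots,K\}$ uniformly. Observe the pendant leaves of $v_i$ and $v_{i+1}$ and one uniformly chosen leaf below the lower fork. Observe nothing else on or below the segment.

Observe all leaves below each active level-$L$ fork. Active forks are visible, and every internal node has $\mu_v\ge(3/4)^{L-1}/(4K)\ge1/n$.

Since $\log n\le4L$, Eq. (7) gives $|\hat h_v-h_v|\le C\varepsilon$ at every node. All internal nodes have $h_v\ge c/2$, and $\rho\le\varepsilon$. By Eqs. (3) and (4), every link ending at a leaf therefore has $|J_f|\le C\varepsilon$.

**The links of one level.** Fix $j$. By symmetry and uniqueness, all level-$j$ segments have the same fitted heights. Their true height difference is $\ell=c\tau/L$. Let $X$ be the fitted difference. Let $g_i\ge0$ be the fitted height of $v_i$ above the lower fork, and put
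$$l_i=g_i-g_{i+1},\qquad \bar g=\frac1K\sum_{i=1}^Kg_i .$$

Consider a link $(p,v)$ from the upper fork to the lower fork or to some $v_i$. With $\zeta=e^{-j\ell}$, we have
$$z_v\le\zeta,\qquad z_p-z_v\ge(1-\rho)\,\zeta\,(e^\ell-1).$$
The second bound holds because CMP places a true cut on this link whenever a fixed observed leaf on the other side of $p$ does not carry the same indel. The function $x\mapsto1/(e^x-1)$ lies above its tangent at $\ell$. Hence, if the link has fitted length $x$,
$$J_f\ge-\rho-\omega(x-\ell),\qquad \omega=\frac{(1-\rho)\zeta}{1-e^{-\ell}}\in\Big[\frac\kappa\ell,\frac C\ell\Big]. \tag{10}$$
On the link $(v_i,v_{i+1})$, the columns $(0,s,s)$ give $J_f\ge-1+\kappa\rho/l_i$, as in Appendix B.

**Two tests of optimality.** The expected number of level-$j$ segments with an active upper fork is $m_j=2(3/2)^{j-1}$. Since these numbers grow geometrically, levels $1,\dots,j$ contribute at most $Cm_j$ links to leaves in expectation.

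Let $A$ consist of the level-$(j-1)$ forks and their ancestors. Apply Eq. (5) to the indicator of $A$, divide by $m_j$, and use Eq. (10). This gives $-\omega(X-\bar g/4-\ell)\le C\varepsilon$, so
$$X-\ell\ge\bar g/4-C\varepsilon\ell. \tag{11}$$

Next, for $1\le i\le K$, add to $A$ the nodes $v_1,\dots,v_i$ of every level-$j$ segment. A link leaving this set either ends at a leaf, or starts at an upper fork and has fitted length at most $X$, or is a copy of $(v_i,v_{i+1})$. Eq. (5) now gives
$$\frac1{4K}\Big(\frac{\kappa\rho}{l_i}-1\Big)\le C\varepsilon+C\,\frac{\max\{X-\ell,0\}}{\ell}. \tag{12}$$

**Every segment is stretched.** Put $Q=\varepsilon/\sqrt\tau$. Then $Q\ge\varepsilon\ge1/K$ and $\rho/Q=Q\ell/c$. If $X-\ell\le Q\ell$, Eq. (12) gives $l_i\ge\kappa\rho/(KQ)$ for every $i$, and hence $\bar g\ge\kappa Q\ell$. By Eq. (11),
$$X\ge\ell\,(1+\kappa Q-C\varepsilon).$$
Taking $\kappa\le1$, this also holds when $X-\ell>Q\ell$.

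Sum over the $L$ levels and use $\hat h_r\le c(1+C\varepsilon)$. Every internal node of a bottom tree satisfies
$$\hat t_v\ge\tau\,\frac{1+\kappa\varepsilon/\sqrt\tau-C\varepsilon}{1+C\varepsilon}.$$
Choose $\tau$ so that $\kappa/\sqrt\tau\ge2C+2$. For $C\varepsilon\le1$, we obtain $\hat t_v-t_v\ge\tau\varepsilon\ge\frac\tau2\sqrt{\rho\log n}$. ∎

### D Proof of Failure under Heritable Silencing

*Proof of Theorem 4.* Use forks and segments as in Appendix C. Subdivide each segment by two nodes $v_1,v_2$, each with a pendant leaf, and give each level-$L$ fork two leaf children. Then $n=6\cdot2^L-4$. Put $\pi=1-\phi$ and $\theta=2\pi^3\ge1.458$.

Every internal node is the most recent common ancestor of two leaves whose paths from the root together contain at most $3L+2$ non-root nodes. Thus
$$\mu_v\ge\pi^{3L+2}\ge0.8\,n^{-5\phi}.$$
A level-$i$ segment has an observed leaf on or below it with probability at most $\pi^{3(i-1)}$. Summing over levels, and including the leaves below the level-$L$ forks, gives $N\le4\sum_{i=1}^{L+1}\theta^{i-1}\le13\theta^L$.

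**The root is high.** Fix $1\le j\le L$, and let $A$ consist of the level-$(j-1)$ forks and their ancestors. Each link leaving $A$ contains its own edge of $\mathcal T$ leaving $A$. That edge is either a pendant edge of level less than $j$ or the top edge of a level-$j$ segment. The expected number of such links is therefore at most $4\sum_{i=1}^j\theta^{i-1}\le13\theta^{j-1}$. By Eqs. (4) and (5),
$$\mathbb E\sum_{f=(p,v)\text{ leaving }A}\frac{z_p-z_v}{e^{l_f}-1}\le13\theta^{j-1}. \tag{13}$$

Consider the top edge $(p,v_1)$ of a level-$j$ segment. With probability $\pi^{3(j-1)+6}\phi\ge\pi^{3(j-1)}\phi/2$, all of the following occur:

- both pendant leaves of the segment are observed;
- its lower fork silences the site;
- the first pendant leaf of its sibling segment is observed.

On this event, $(p,v_1)$ is a link. CMP places a cut on it if the sibling leaf and $v_1$ are uncut and the two observed leaves below $v_1$ acquire the same indel. All internal times are at most $1/2$, so
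$$z_p-z_{v_1}\ge e^{-3c/2}(1-e^{-c/2})^2\rho .$$

By Eq. (13), the average of $1/(e^l-1)$ over the fitted lengths $l$ of the $2^j$ top edges is at most $C/(\phi\rho)$. By Jensen's inequality, their average length is at least $\log(1+\phi\rho/C)\ge\kappa\phi\rho$. Averaging over the paths from the root to the level-$L$ forks gives
$$\hat h_r\ge\kappa\phi\rho L\ge\kappa\phi\rho\log n .$$

**Most nodes are low.** Both $d=\hat h$ and $d=-\hat h$ are feasible. Using $l/(e^l-1)\le1$, and Eq. (1) with $g=z-e^{-c}$, we obtain
$$\mathbb E\sum_fz_vl_f=\mathbb E\sum_f\frac{(z_p-z_v)\,l_f}{e^{l_f}-1}\le\mathbb E\sum_f(z_p-z_v)\le N .$$
Since $z_v\ge e^{-c}$, Eq. (1) with $g=\hat h$ gives $\sum_v\mu_v\hat h_v\le e^cN$. Therefore
$$\sum_{v\text{ internal}}\hat h_v\le\frac{13e^c\theta^L}{\pi^{3L+2}}\le C2^L\le C(n-1).$$
Dividing by $(n-1)\hat h_r$ completes the proof. ∎

### E Proof of the Bound under Light Missingness

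*Proof of Theorem 5.* An edge of $\mathcal T$ is a link whenever both endpoints belong to $\mathcal T_M$. This has probability at least $\min\{2\mu-1,\mu-\alpha\}\ge\gamma>0$. By Proposition 1(a), all edges have positive fitted length, so Eq. (5) is always an equality.

For each mask, define $F_v=S_v-1$ on the nodes of $\mathcal T_M$, and interpolate linearly in $y$ along each link. At each node whose subtree does not meet $M$, copy the value of its parent. If $M$ is empty, set $F=0$. Let $\bar F=\mathbb EF$.

By Eq. (4), the slope of $F$ with respect to $y$ is $e^cJ_f$ on an edge contained in a link $f$, and zero on all other edges. Taking $d$ in Eq. (5) to be the indicator of an internal node $v$ gives
$$\sum_{v'\text{ adjacent to }v}\frac{\bar F_v-\bar F_{v'}}{|y_v-y_{v'}|}=0 .$$
Thus $\bar F_v$ is a weighted average of its neighbors, and $\bar F$ attains its extremes at leaves.

Let $A_+\ge0$ and $-A_-\le0$ be the largest and smallest values of $S_v-1$, over masks of positive probability and nodes of $\mathcal T_M$. Then $-A_-\le F\le A_+$. Since $F$ vanishes at observed leaves,
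$$-\alpha A_-\le\bar F\le\alpha A_+$$
holds at the leaves, and hence everywhere.

If $A_+>0$, it is attained at an internal node $v$. By Eq. (3), $F_v\ge A_+-\eta$ whenever $v$ is visible. Therefore
$$\mu A_+-(1-\mu)A_--\eta\le\alpha A_+ .$$
This also holds trivially if $A_+=0$. The same argument gives the inequality with $A_+$ and $A_-$ exchanged. Adding the two yields $\gamma(A_++A_-)\le2\eta$.

By Eq. (3), every node satisfies $|R_v-1|\le\delta$ with $\delta=3\eta/\gamma$. The conversion at the end of Appendix A now gives $|\hat t_v-t_v|\le\max\{2,4/c\}\,\delta\le C\rho/\gamma$. ∎
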